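# Sharp Thresholds on the Number of Fourier Coefficients Needed to Find a Sub-string of a Random String

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random string of length $N$ is stored as a fixed set of its Fourier coefficients. A query of length $M=N^\mu$, $0<\mu<1$, is a possibly noisy copy of one of its windows. Janakiraman, Vem, Narayanan and Chamberland answer such queries from $O(\frac NM\log N)$ coefficients. We ask which frequencies should be kept, and how many. For i.i.d. Gaussian strings and noiseless queries there are two sharp thresholds. Detecting the query, or locating it to within its own length, takes $(\frac4\pi+o(1))\frac NM\sqrt{\log(N/M)}$ coefficients. Finding its exact position takes $(\frac2\pi+o(1))\frac NM\log M$. A low-pass band attains both thresholds, with sub-linear query time. We also determine the first threshold under independent noise of known level, provided the correlation stays bounded away from zero. It is given by a sine-kernel determinant. The algorithms work equally for uniform binary strings. For those we prove the matching lower bound for locating the query to within its length, when the coefficients are randomly rounded to at most $\frac1{15}\log_2M$ fractional bits.

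## I. Introduction and Problem Statement

A string $x=(x[0],\dots,x[N-1])$ is available in advance, and only a sketch of it is kept. A query $y$ of length $M=\lfloor N^\mu\rfloor$ arrives later, where $0<\mu<1$ is fixed. Indices and distances are taken modulo $N$. We write $x_t=(x[t],\dots,x[t+M-1])$ and $R=N/M$. The query comes from a uniformly random position $\tau$, in one of two models.

**Binary model:** The $x[j]$ are independent uniform signs. The query is $x_\tau$ with each symbol flipped independently with probability $\eta$. We put $\rho=1-2\eta$.

**Gaussian model:** The $x[j]$ are independent standard normals, and $y=\rho x_\tau+\sqrt{1-\rho^2}\,g$ for an independent standard normal vector $g$.

The correlation $\rho$ is known, may depend on $N$, and is at least a fixed $\rho_0>0$. We put $\nu=1-\rho^2$, so exact matching is the case $\nu=0$.

A *Fourier sketch* consists of the coefficients
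$$X[k]=N^{-1/2}\sum_jx[j]e^{-i\omega_kj},\qquad \omega_k=2\pi k/N,\quad k\in\mathcal S,$$
where $\mathcal S=-\mathcal S$ does not depend on $x$. Its size $S=|\mathcal S|$ is the number of real numbers stored. Every linear sketch whose kernel is invariant under cyclic shifts is equivalent to one of these. From the sketch and $y$, a decoder may be asked for three things.

- **Detection:** tell the query from a string that has the same distribution but is independent of $x$.
- **Localization:** return $\hat\tau$ with $|\hat\tau-\tau|<M$.
- **Exact positioning:** return $\tau$.

Janakiraman *et al.* [1] give a scheme for exact positioning with $O(R\log N)$ coefficients. Following the sparse Fourier transform of Pawar and Ramchandran [2], they spread the frequencies over the whole spectrum in arithmetic progressions. Their simulations suggest a sharp threshold in the sketch size. This raises the question of where the threshold lies when the frequencies are chosen as well as possible.

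## II. Our Main Results and Relation to Prior Work

Let $K_c$ be the operator on $L^2[0,1]$ with kernel $\frac{\sin\pi c(u-v)}{\pi(u-v)}$. Define $\Psi$ and $c^*$ by
$$\Psi(c)=-\tfrac12\log\det(1-\rho^2K_c),\qquad \Psi(c^*)=\log R.$$
Appendix C evaluates $\Psi$ to first order at every noise level. It gives $c^*=\Theta\big(\sqrt{\log R}+\log R/\log(1/\nu)\big)$, and in particular
$$c^*\sim\begin{cases}\dfrac4\pi\sqrt{\log R}&\text{if }\nu\le e^{-4\sqrt{\log R}},\\[2mm] \dfrac{2\log R}{\log(1/\nu)}&\text{if }\log(1/\nu)=o(\sqrt{\log R}).\end{cases}\tag{1}$$
Throughout, $\varepsilon\in(0,\frac12)$ is fixed and $N\to\infty$.

**Theorem 1 (Detection and localization).**

(a) *In both models, a low-pass sketch of size $(1+\varepsilon+o(1))c^*R$ allows detection and localization with error probability $o(1)$. Each stored number needs $O(\sqrt{\log N})$ bits, and a query takes $N^{\max\{\mu,1-\mu\}+o(1)}$ arithmetic operations.*

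(b) *In the Gaussian model, take any Fourier sketch with $S\le(1-\varepsilon)c^*R$, stored exactly. Every decoder localizes with probability $o(1)$, and the two error probabilities of every detector sum to at least $1-o(1)$.*

(c) *In the binary model, take any Fourier sketch with $S\le(1-\varepsilon)c^*R$, randomly rounded with step $\Delta\ge M^{-1/15}$ as in Sec. III. Every decoder localizes with probability at most $1-\varepsilon+o(1)$.*

The sketch in (a) meets the precision condition of (c). Some such condition is necessary, since for prime $N$ the exact values $X[0]$ and $X[1]$ determine a binary string.

**Theorem 2 (Exact positioning).** *Let $\nu=0$.*

(a) *In both models, a low-pass sketch of size $(1+\varepsilon+o(1))\frac2\pi R\log M$, with $O(\log N)$ bits per number, yields $\tau$ with probability $1-o(1)$. A query takes $N^{\max\{\mu,1-\mu\}+o(1)}$ arithmetic operations.*

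(b) *In the Gaussian model, take any Fourier sketch with $S\le(1-\varepsilon)\frac2\pi R\log M$, stored exactly. Every decoder finds $\tau$ with probability $o(1)$.*

The square root in (1) has a simple explanation. With $cR$ adjacent frequencies, about $c$ linear functionals of each window are almost band-limited. The sketch determines a typical one to $\Theta(c)$ digits, so a false window agrees with the query with probability $e^{-\Theta(c^2)}$. The progressions of [1] miss this effect. In the settings of Theorem 1(b) and (c), they need $(2-o(1))\rho^{-2}R\log R$ coefficients with any decoder (Sec. VI-A).

To our knowledge, $O(R\log N)$ was the best size known for Fourier sketches in this problem. Matched filtering from random frequencies was analyzed in [3]. The sub-linear algorithms of [4], [5] read the string itself. The bounds of [6] count the bits of unrestricted sketches, and we claim no improvement in that measure. Unlike [1], we treat one match per query. We do not determine the exact-positioning constant under noise, or prove Theorem 2(b) for binary strings.

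Several of our tools come from earlier work.

- Low frequencies of individual windows have long been used to index time series [7]. The functionals we use are periodic versions of Slepian's sequences [8].
- Mutual information is known to govern identification among independent compressed records [9].
- Our asymptotics for $K_c$ come from [10], [11]. The determinant $\det(1-K_c)$ is a gap probability for random matrices, and its Gaussian decay also produces the $\sqrt{\log n}$ in the largest eigenvalue gap [12].
- The lower bounds compare an arbitrary frequency set with an interval. For the top eigenvalue this is the Donoho–Stark conjecture, proved by Abreu and Speckbacher [13]. For the supremum norm it is the sharp Remez inequality [14]. Appendix B derives the versions we need from classical facts.

## III. Notations

| Symbol | Meaning |
|---|---|
| $c=S/R$ | Stored numbers per query length |
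| $\mathbf V$ | $S\times N$ matrix whose rows are the orthonormal cosines and sines of $\mathcal S$ |
| $z=\mathbf Vx$ | The sketch in real coordinates |
| $\mathbf P=\mathbf V^T\mathbf V$ | Circulant projection, with diagonal entries $c/M$ |
| $\mathbf A$ | Leading $M\times M$ block of $\mathbf P$, with trace $c$ |
| $\lambda_k,\psi_k$ | Decreasing eigenvalues and orthonormal eigenvectors of $\mathbf A$, $k\ge1$ |
| $\Psi_{\mathbf A}$ | $-\frac12\log\det(\mathbf I-\rho^2\mathbf A)$ |
| $\zeta$ | $\max\{\nu,e^{-7c^*}\}$ |

Logarithms are natural. The order of $c^*$ gives $c^*=O(\log N)$ and $\zeta\ge e^{-O(\sqrt{\log N})}$. For $\psi\in\mathbb R^M$, the vector $\psi^{(t)}\in\mathbb R^N$ carries $\psi$ in the window at $t$ and is zero elsewhere.

*Random rounding with step $\Delta$* replaces $z_i$ by $\hat z_i=\Delta\lfloor z_i/\Delta+\vartheta_i\rfloor$, where the $\vartheta_i$ are independent and uniform on $[0,1]$.

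On the unit circle, $m(\cdot)$ and $\int$ refer to the uniform probability measure. We identify a polynomial $p$ of degree less than $M$ with its coefficient vector. Then
$$p^*(\mathbf I-\mathbf A)p=\frac1N\sum_{k\notin\mathcal S}|p(e^{i\omega_k})|^2.\tag{2}$$

## IV. Description of the Algorithm

### A. Sketches of $x$ and $y$

Let $S$ be the least odd integer that is at least $(1+\varepsilon)c^*R$, and take $\mathcal S=\{k:|k|<S/2\}$. Store $\hat z$ with step $\Delta=\sqrt\zeta/\log^3N$.

Let $d\le2c$ be the number of eigenvalues $\lambda_k\ge\frac12$, and let $\mathbf U=[\psi_1,\dots,\psi_d]$. Since $\mathbf U\mathbf U^T\preceq2\mathbf A$, each row of $\mathbf U$ has squared norm at most $2c/M$. Define
$$v=\mathbf U^Ty,\qquad u_t=\mathbf U^T(\mathbf V^T\hat z)_t,\qquad a_t=\mathbf U^Tx_t.$$
The decoder can compute $v$ and $u_t$. The vector $a_t$ appears only in the analysis.

### B. Decoder

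Put
$$\beta_k^2=\nu+(1-\lambda_k)\log^6N,\qquad\|w\|_\beta^2=\sum_{k\le d}w_k^2/\beta_k^2,\qquad b=\tfrac\varepsilon8\log R.$$
Let $\mathcal G$ be the set of multiples of $h=\lfloor M\Delta/c\rfloor$ in $[0,N)$. Then $|\mathcal G|=R^{1+o(1)}$.

**Algorithm 1 (Detection and localization).**

1. Report "absent" unless $d-b\le\|v\|^2\le\log^2N$.
2. Return any $t\in\mathcal G$ with $\|v-\rho u_t\|_\beta^2\le d+b$. If there is none, report "absent".

### C. Refinement for exact matching

For Theorem 2(a), let $S$ be the least odd integer that is at least $(1+\varepsilon)\frac2\pi R\log M$. Store the low-pass sketch of this size with step $M^{-2}$.

**Algorithm 2 (Exact positioning).**

1. Run Algorithm 1 on the narrower band that it needs, and call its output $t_0$.
2. Recompute $v$ and $u_t$ for the full band, using its top $d=\lceil16/\varepsilon\rceil$ eigenvectors.
3. Return the $t$ with $|t-t_0|<M$ that minimizes $\|v-u_t\|$.

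## V. Performance Analysis

Algorithm 1 can fail only through one of the following events.

- $\mathcal E_1$, *reconstruction error:* $\|u_t-a_{t'}\|_\beta>1$ for some $t,t'$ with $|t-t'|\le h$.
- $\mathcal E_2$, *missed match:* the query is genuine, but the grid point nearest to $\tau$ does not pass both tests.
- $\mathcal E_3$, *false match:* some $t\in\mathcal G$ passes both tests, although $|t-\tau|\ge M$ or the query is independent of $x$.

By Lemma 13(iii), $\beta_k^2\ge1-\rho^2\lambda_k\ge\zeta/2$.

### A. Reconstruction Error

**Lemma 3.** $\mathbb P[\mathcal E_1]=o(1)$.

*Proof.* The $k$th entry of $u_t-a_{t'}$ is
$$\langle\mathbf V\psi_k^{(t)},\hat z-z\rangle+\langle\mathbf P(\psi_k^{(t)}-\psi_k^{(t')}),x\rangle-\langle(\mathbf I-\mathbf P)\psi_k^{(t')},x\rangle.\tag{3}$$
Given $x$, the rounding errors are independent and centered. All frequencies in the band have $|\omega|\le\pi c/M$. The three terms are therefore sub-Gaussian with parameters at most $\Delta$, $\pi ch/M$ and $\sqrt{1-\lambda_k}$. Each parameter is $O(\beta_k/\log^3N)$.

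By a union bound, with probability $1-o(1)$ no term exceeds $\log N$ times its parameter. In that case $\|u_t-a_{t'}\|_\beta=O(\sqrt d/\log^2N)$. ∎

### B. Missed Match

**Lemma 4.** $\mathbb P[\mathcal E_2\setminus\mathcal E_1]=o(1)$.

*Proof.* The variable $\|v\|^2$ has mean $d$ and variance at most $2d$. Since $d=O(b)$ and $b\to\infty$, the first test passes with probability $1-o(1)$.

The entries of $y-\rho x_\tau$ are independent and centered, with variance $\nu$ and fourth moment at most $4\nu$. The quantity $\|v-\rho a_\tau\|_\beta^2$ is their quadratic form with matrix $\mathbf H=\mathbf U\operatorname{diag}(\beta_k^{-2})\mathbf U^T$. Its mean is $\nu\operatorname{tr}\mathbf H\le d$. Since $H_{jj}\le4c/(M\zeta)=o(1)$, its variance is at most
$$2\nu^2\|\mathbf H\|_F^2+4\nu\sum_jH_{jj}^2\le3d.$$
So it is at most $d+b/2$ with probability $1-o(1)$. Outside $\mathcal E_1$ the nearest grid point then passes, because $(\sqrt{d+b/2}+1)^2\le d+b$. ∎

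### C. False Match

**Lemma 5.** $\mathbb P[\mathcal E_3\setminus\mathcal E_1]=o(1)$.

*Proof.* We first show that
$$\sum_{k\le d}\log(1/\beta_k)\ge\Psi_{\mathbf A}-o(\log N)\ge(1+\varepsilon-o(1))\log R.\tag{4}$$
The second inequality follows from Lemma 13(i) and (iii). For the first, compare $\beta_k^2$ with $1-\rho^2\lambda_k=\nu+\rho^2(1-\lambda_k)$. We transfer the eigenvalue count (7) from $K_c$ to $\mathbf A$ by Lemma 13(iii).

- The eigenvalues below $\frac12$ contribute $O(\sum_k\lambda_k(1-\lambda_k))=O(\log c)$ to $\Psi_{\mathbf A}$.
- If $1-\lambda_k\le\nu\log^{-12}N$, the two quantities have ratio $1+O(\log^{-6}N)$.
- Every other $k\le d$ has $1-\lambda_k\ge\frac14\zeta\log^{-12}N$. There are $O(\sqrt{\log N}\log\log N)$ such indices, and each loses $O(\log\log N)$.

This proves (4).

Now fix a false $t$ and condition on $a_t$, which is independent of $y$. Outside $\mathcal E_1$, passing both tests puts $v$ in the set
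$$D=\{w:\ d-b\le\|w\|^2\le\log^2N,\ \ \|w-\rho a_t\|_\beta\le\sqrt{d+b}+1\}.$$
On an $N^{-\Omega(1)}$-neighborhood of $D$ we have $\|w\|^2\ge d-2b$ and $\|w-\rho a_t\|_\beta^2\le d+2b$. Lemma 9 therefore gives
$$\mathbb P[v\in D]\le2(2\pi)^{-d/2}e^{-(d-2b)/2}\int_{\mathbb R^d}e^{(d+2b-\|w\|_\beta^2)/2}\,dw=2e^{2b}\prod_{k\le d}\beta_k.$$
By (4) this is at most $R^{-1-3\varepsilon/4+o(1)}$. Sum over $\mathcal G$. ∎

Lemmas 3–5 prove the error bound of Theorem 1(a).

### D. Position Identification

**Lemma 6.** *For $\nu=0$, Algorithm 2 returns $\tau$ with probability $1-o(1)$.*

*Proof.* We first show that, for the full band,
$$1-\lambda_d\le M^{-2-2\varepsilon+o(1)}.\tag{5}$$
Let $k=\lfloor M/(d\log N)\rfloor$ and $n=M-dk$. Let $p$ be the Dolph–Chebyshev polynomial of degree $n$,
$$p(e^{i\omega})=e^{in\omega/2}\,T_n\!\left(\frac{\cos(\omega/2)}{\cos(\pi c/2M)}\right).$$
Outside the band, $|p|\le1$. For $|\omega|\le1/M$, we have $|p|^2\ge e^{(1-o(1))\pi c}$.

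Consider the $d$-dimensional space of polynomials
$$\psi(w)=p(w)(1+w+\dots+w^{k-1})\,q(w^k),\qquad\deg q<d.$$
They have degree less than $M$, and (2) is at most $k\|q\|^2$ for them. On an arc of length $2k/M$, the mean of $|q|^2$ is at least $(\log N)^{-O(d)}\|q\|^2$, by Lagrange interpolation. Integrating over $|\omega|\le1/M$ gives
$$\|\psi\|^2\ge e^{(1-o(1))\pi c}\,\frac{k^2}M\,(\log N)^{-O(d)}\|q\|^2.$$
The min–max principle now yields (5).

By (3) and (5), with probability $1-o(1)$ we have $\|u_t-a_t\|\le M^{-1-\varepsilon/2}$ for all $t$. Suppose this holds and Step 1 succeeds. Since $v=a_\tau$, an error then requires
$$\|a_t-a_\tau\|\le2M^{-1-\varepsilon/2}\quad\text{for some }0<|t-\tau|<2M.\tag{6}$$

Fix such a $t$. For a unit vector $\psi$ in the range of $\mathbf U$, put $w=\psi^{(t)}-\psi^{(\tau)}$. At most $M$ repetitions of the shift by $t-\tau$ carry a window to a disjoint one, so $\|w\|\ge\sqrt2/M$. Together with (5), this gives
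$$\|w\|_\infty\le\sqrt{c/M}\,\|w\|+\|(\mathbf I-\mathbf P)w\|\le M^{-\varepsilon/2}\|w\|.$$
These vectors $w$ thus span a $d$-dimensional space. An orthonormal basis $\mathbf W$ of it has rows of norm at most $\theta=M^{-\varepsilon/2}$.

Condition (6) for this $t$ forces $\|\mathbf W^Tx\|\le\sqrt2\,\theta$. By Lemma 9 this has probability $O(\theta^{d/4})=O(M^{-2})$. Sum over the fewer than $4M$ values of $t$. ∎

## VI. Sample and Computational Complexity

### A. Sample Complexity

The lower bounds rest on two facts about arbitrary frequency sets. Both are proved in Appendix D.

**Lemma 7.** *If $c\le(1-\varepsilon)c^*$, then $\mathbf I-\rho^2\mathbf A\succeq\frac\zeta2\mathbf I$ and $\Psi_{\mathbf A}\le(1-\varepsilon+o(1))\log R$.*

For the second fact, define for each frequency $k$ and each arc $J$
$$f_k=N^{-1/2}(\mathbf I-\mathbf A)^{-1/2}(e^{i\omega_kj})_{j<M},\qquad s_J=\sum_{k\in\mathcal S,\ \omega_k\in J}\|f_k\|^2.$$

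**Lemma 8.** *Let $c=O(\log N)$ and fix $\delta\in(0,1)$. For large $N$ there is a partition of the circle into arcs of length $O(\log^4N/M)$ such that*
$$\sum_J\log(1+s_J)\le(1+\delta)^3\pi c.$$
*The partition is symmetric under $\omega\mapsto-\omega$, has arcs centered at $0$ and $\pi$, and has no endpoint at any $\omega_k$.*

*Proof of Theorem 1(b).* Let $\mathbb P_0$ be the law under which $z$ and $y$ are independent. Let $L_t$ be the density of $(z,y)$ given $\tau=t$, relative to $\mathbb P_0$.

Given $\tau=t$, the canonical correlations of $z$ and $y$ are $\rho\sqrt{\lambda_k}$. Hence $\log L_t$ has mean $\Psi_{\mathbf A}$ and variance $\rho^2c$. By Lemma 7 and Chebyshev's inequality, $L_\tau\le\Theta:=R^{1-\varepsilon/2}$ with probability $1-o(1)$. Localization therefore succeeds with probability at most
$$o(1)+\frac\Theta N\sum_t\mathbb P_0[|\hat\tau-t|<M]\le o(1)+\frac{2\Theta}R=o(1).$$

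For detection, let $\mathbf B$ be the block of $\mathbf P$ with rows in the window at $t$ and columns in the window at $t'$. Mehler's formula gives $\mathbb E_0L_tL_{t'}=\det(\mathbf I-\rho^2\mathbf B)^{-1}$.

Each row of $\mathbf P$ has squared norm $S/N$. So the averages over $t'$ of $(\operatorname{tr}\mathbf B)^2$ and $\|\mathbf B\|_F^2$ both equal $c/R$. Apart from a fraction $2cR^{-1+\varepsilon/4}$ of the pairs $(t,t')$, both $|\operatorname{tr}\mathbf B|$ and $\|\mathbf B\|_F$ are at most $R^{-\varepsilon/8}$. For those pairs $\mathbb E_0L_tL_{t'}=1+o(1)$.

Put $\bar L=N^{-1}\sum_tL_t1\{L_t\le\Theta\}$, so that $\mathbb E_0\bar L=1-o(1)$. After truncation, an exceptional pair contributes at most $\Theta$. Thus $\mathbb E_0\bar L^2\le1+o(1)$, and $\bar L\to1$ in $L^2(\mathbb P_0)$. The full likelihood ratio dominates $\bar L$ and has mean $1$, so the total variation distance tends to $0$. ∎

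Theorem 1(c) is proved in Appendix E, and Theorem 2(b) in Appendix F.

*Note:* Besides $c=O(\log N)$, the proofs of Theorem 1(b) and (c) use only the conclusions of Lemma 7. A sampling set of [1], with its negatives, is a union of $O(\log N)$ cosets of subgroups of $\mathbb Z_N$. A coset of size $f$ contributes a matrix of norm at most $\frac fN\lceil M/f\rceil$. If $c=O(\log N)$, it follows that $\|\mathbf A\|=o(1)$ and $\Psi_{\mathbf A}\sim\rho^2c/2$. Such sets therefore need $c\ge(2-o(1))\rho^{-2}\log R$.

### B. Computational Complexity

With probability $1-o(1)$, all $|z_i|\le\log N$. A stored number then takes $\log_2(1/\Delta)+O(\log\log N)$ bits, as claimed in the theorems.

The eigenvectors and their Fourier coefficients do not depend on $x$ or $y$, and are computed in advance. Forming $v$ takes $O(dM)$ operations. Each entry of $u_t$ is a trigonometric polynomial in $t$ with $S$ consecutive frequencies. The chirp $z$-transform evaluates it at $n$ equally spaced points in $O((S+n)\log N)$ operations. We need $n=R^{1+o(1)}$ in Algorithm 1 and $n<2M$ in Algorithm 2. The total is $N^{\max\{\mu,1-\mu\}+o(1)}$, which completes Theorems 1(a) and 2(a).

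## Appendix A. A Small-Ball Bound

**Lemma 9.** *Let $\mathbf W$ have $d=O(\log N)$ orthonormal columns and rows of norm at most $\theta$, where $\log(1/\theta)=\Theta(\log N)$. Let $x$ have independent uniform sign or standard normal entries. Let $D$ be a Borel subset of $\{\|w\|\le\log N\}$. For large $N$, $\mathbb P[\mathbf W^Tx\in D]$ is at most twice the standard Gaussian measure of the $\theta^{1/4}$-neighborhood of $D$.*

*Proof.* Only the case of signs needs proof. Put $\sigma=\theta^{1/3}$, and let $f$ be the density of $Y=\mathbf W^Tx+\sigma g$, with $g$ standard normal. Since $\sigma\|g\|\le\theta^{1/4}$ with probability $1-o(1)$, it suffices to show
$$f(w)\le(1+o(1))(2\pi)^{-d/2}e^{-\|w\|^2/2}\qquad(\|w\|\le2\log N).$$
Fourier inversion after exponential tilting gives
$$f(w)\le(2\pi)^{-d}e^{-\|w\|^2}\int_{\mathbb R^d}\big|\mathbb Ee^{(w+i\xi)^TY}\big|\,d\xi.$$
With $s=\mathbf W(w+i\xi)$, the integrand is $e^{\sigma^2(\|w\|^2-\|\xi\|^2)/2}\prod_j|\cosh s_j|$.

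If $\|\xi\|\le\log^2N/\sigma$, then $\sum_j|s_j|^4\le\theta^2\|w+i\xi\|^4=o(1)$. The integrand is then at most $(1+o(1))e^{(\|w\|^2-\|\xi\|^2)/2}$.

For larger $\xi$, use $\prod_j|\cosh s_j|\le e^{\|w\|^2/2}$. The integral of $e^{-\sigma^2\|\xi\|^2/2}$ over this region is at most $(4\pi)^{d/2}\sigma^{-d}e^{-\log^4N/4}=o(1)$. ∎

## Appendix B. Comparison with an Arc

For a weight $w$ on the circle, let $\mathbf T_n(w)$ be the $n\times n$ Toeplitz matrix of the form $\int|p|^2w$. Let $e_n(w)$ be the minimum of $\int|p|^2w$ over monic $p$ of degree $n$, attained at $\Phi_n$. We use the following standard facts [15, Ch. 1].

- The $e_n$ are nonincreasing, and $\det\mathbf T_n(w)=\prod_{k<n}e_k(w)$.
- The zeros of $\Phi_n$ lie in the open disc. The weight $e_n/|\Phi_n|^2$ has the same Fourier coefficients as $w$ up to order $n$.
- There are numbers $\alpha_k$ with $e_n=e_0\prod_{k<n}(1-|\alpha_k|^2)$ and $|\Phi_n|\le\prod_{k<n}(1+|\alpha_k|)$ on the circle.

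In Lemmas 10 and 11, $E$ is a finite union of arcs of measure $m\in(0,1)$, and $\Gamma$ is a single arc of the same measure. We put $\alpha=\pi m/2$. The strip map used below goes back to Stein and Weiss [16]. The Jensen argument with the equilibrium measure is as in Alpan [17].

**Lemma 10.** *For $0\le\gamma\le1$ we have $e_n(1-\gamma1_E)\ge e_n(1-\gamma1_\Gamma)$. Moreover,*
$$e_n(1-1_\Gamma)\ge\frac{\cos^{2n+1}\alpha}{1+\sin\alpha}.$$

*Proof.* For $|s|<1$, write $F_w(s)=\int\frac{e^{i\omega}+s}{e^{i\omega}-s}\,w$. Both $F_{1_E}$ and $F_{1_\Gamma}$ map the disc into the strip $0<\operatorname{Re}<1$, and both send $0$ to $m$. Up to an affine change, $F_{1_\Gamma}$ is the logarithm of a Möbius map, and it is a bijection onto the strip. Hence $F_{1_E}=F_{1_\Gamma}\circ\varphi$ for an analytic self-map $\varphi$ of the disc with $\varphi(0)=0$.

Let $v=e_n/|\Phi_n|^2$ be formed from the weight $1-\gamma1_\Gamma$. Then $F_v=1-\gamma F_{1_\Gamma}+O(s^{n+1})$, and so
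$$F_v\circ\varphi=1-\gamma F_{1_E}+O(s^{n+1}).$$
The harmonic function $\operatorname{Re}F_v\circ\varphi$ is bounded above and away from zero. Its boundary function $v'$ has the same Fourier coefficients as $1-\gamma1_E$ up to order $n$.

Jensen's inequality gives $\log\operatorname{Re}F_v\ge\operatorname{Re}F_{\log v}$. Composing with $\varphi$ and averaging, we get $\int\log v'\ge\int\log v=\log e_n(1-\gamma1_\Gamma)$. For every monic $p$ of degree $n$, therefore,
$$\int|p|^2(1-\gamma1_E)=\int|p|^2v'\ge\exp\int\log(|p|^2v')\ge e_n(1-\gamma1_\Gamma).$$

For the second claim, center $\Gamma$ at $\omega=0$. Its complement has capacity $\cos\alpha$. The equilibrium measure $\pi_0$ of the complement is the image of a uniform $\phi\in(0,\pi)$ under $\cos(\omega/2)=\cos\alpha\cos\phi$. Its density $w_0$ satisfies
$$w_0=\frac{\sqrt{1-\cos^2\alpha\cos^2\phi}}{\cos\alpha\sin\phi},\qquad\int\log w_0\,d\pi_0=\log\frac{1+\sin\alpha}{\cos\alpha}.$$
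Frostman's theorem gives $\int\log|p|\,d\pi_0\ge n\log\cos\alpha$. Apply Jensen's inequality to $\int|p|^2w_0^{-1}d\pi_0$. ∎

**Lemma 11.** *If $nm^2$ is below a suitable absolute constant, then every $p$ of degree less than $n$ satisfies*
$$\max|p|^2\le0.9\,\frac{e^{\pi nm}-1}m\int_{E^c}|p|^2,\qquad\text{and hence}\qquad\int|p|^2\le e^{\pi nm}\int_{E^c}|p|^2.$$

*Proof.* Take the weight $1_{E^c}$ and $k<n$. Lemma 10 gives
$$\sum_{j<k}|\alpha_j|^2\le-\log e_k\le(k\alpha^2+\alpha)(1+O(\alpha^2)).$$
Use Cauchy–Schwarz and $2\sqrt{k^2\alpha^2+k\alpha}\le2k\alpha+1$. As $nm^2\to0$, this yields $|\Phi_k|^2/e_k\le(e+o(1))e^{2k\alpha}$. Thus
$$\sum_{k<n}\frac{|\Phi_k|^2}{e_k}\le(e+o(1))\frac{e^{\pi nm}-1}{\pi m}.$$
Expand $p$ in the orthogonal polynomials $\Phi_k$, apply Cauchy–Schwarz again, and note that $e/\pi<0.9$. ∎

The *cell* of $k$ is the arc of measure $1/N$ centered at $\omega_k$.

**Lemma 12.** *Let $c=O(\log N)$ and fix $\delta>0$. There is a finite union of arcs $E$ that contains the cells of $\mathcal S$ and satisfies $Mm(E)\le(1+\delta)c$ and*
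$$\mathbf I-\mathbf A\succeq(1-O(R^{-1/2}))\,\mathbf T_M(1_{E^c}).$$

*Proof.* Group the cells into blocks of $\Theta(\sqrt R)$ consecutive cells. Call a block *full* if a fraction at least $1/(1+\delta)$ of its cells belong to $\mathcal S$. Let $E$ be the union of the full blocks and the cells of $\mathcal S$. The bound on $m(E)$ follows.

Let $f=|p|^2$ with $\deg p<M$, viewed as a function of $\omega$, and fix an integer $r$. On a block $J$, let $q$ be a Taylor polynomial of $f$ of degree $r-1$, and put $\delta_J=\sup_J|f-q|$. Bernstein's inequality $\int|f^{(r)}|\le M^r\int f$ gives
$$\sum_Jm(J)\delta_J=O(R^{-r/2})\int f.$$

If $J$ is not full, then $F=J\setminus E$ occupies a fixed positive fraction of $J$. The Remez and Markov inequalities in fixed degree give $m(J)^2\sup_J|q'|=O(\int_F|q|)$. Since $Nm(J)=\Theta(\sqrt R)$,
$$\Big|\int_Ff-\frac1N\sum_{\omega_k\in F}f(\omega_k)\Big|=O\Big(m(J)\delta_J+R^{-1/2}\int_Ff\Big).$$
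Sum over these blocks and use (2). Lemma 11 gives $\int f\le N^{O(1)}\int_{E^c}f$, so the Taylor errors are absorbed when $r$ is a large enough constant. ∎

## Appendix C. The Sine Kernel

We quote two results. The first is [10, Theorem 3]: for $c>0$ and $0<\delta<\frac12$,
$$\#\{\text{eigenvalues of }K_c\text{ in }(\delta,1-\delta)\}=O\big(\log(c+2)\log(1/\delta)\big).\tag{7}$$
Summing over dyadic $\delta$ gives $\operatorname{tr}(K_c-K_c^2)=O(\log(c+2))$.

For the second, let $0<\kappa<1$, and define $a\in(0,1)$ and $G(\kappa)$ by
$$\kappa=\int_a^1\sqrt{\frac{u^2-a^2}{1-u^2}}\,du,\qquad G(\kappa)=1-a^2+\frac{4\kappa}\pi\int_0^a\sqrt{\frac{a^2-u^2}{1-u^2}}\,du.$$
If $\kappa=\log(1/\nu)/(\pi c)$ is fixed and $c\to\infty$, the leading term of [11, Theorem 1.4] reads
$$\Psi(c)\sim\frac{\pi^2c^2}{16}\,G(\kappa).\tag{8}$$
Here $G(\kappa)\sim8\kappa/\pi$ as $\kappa\to0$, and $G(\kappa)\to1$ as $\kappa\to1$. We set $G=1$ on $[1,\infty]$.

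**Lemma 13.**

(i) *The ratio $\Psi(c)/c$ is nondecreasing, $\|K_c\|\le1-e^{-\pi c}$, and*
$$\frac{\rho^2c}2\le\Psi(c)\le\min\Big\{\frac c2\log\frac1\nu,\ \frac{\pi^2c^2}{16}+\frac{\pi c}4\Big\}.$$

(ii) *Relation (8) holds uniformly for $\rho_0\le\rho\le1$, and $c^*$ is as stated in Sec. II.*

(iii) *Let $\mathbf A$ be the low-pass matrix or $\mathbf T_M(1_\Gamma)$, with trace $c\le2c^*$. Its eigenvalue sequence is within $N^{-\Omega(1)}$ of that of $K_c$ in $\ell_2$. Moreover, $\mathbf I-\rho^2\mathbf A\succeq\frac\zeta2\mathbf I$ and $\Psi_{\mathbf A}=\Psi(c)+o(1)$.*

*Proof.* Center $\Gamma$ at $0$. For either matrix, the step kernel $MA_{\lfloor Mu\rfloor,\lfloor Mv\rfloor}$ differs from the kernel of $K_c$ by $O(c^2/M)$, with a further $O(c/R^2)$ in the low-pass case. By the Hoffman–Wielandt inequality, the eigenvalues differ by no more than this in $\ell_2$. The traces agree.

(i) Fix $c$, let $m(\Gamma)\to0$, and take matrices of order $n=\lfloor c/m(\Gamma)\rfloor$. Lemma 11 gives the norm bound. The approximation above then shows that
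$$2\Psi(c)=\lim\sum_{k<n}-\log e_k(1-\rho^21_\Gamma).$$
The summands are nondecreasing in $k$, so $\Psi(c)/c$ is nondecreasing. Lemma 10 gives the quadratic bound. The other bounds follow from $\rho^2\lambda\le-\log(1-\rho^2\lambda)\le\lambda\log(1/\nu)$ on $[0,1]$.

(ii) As a function of $\log(1/\nu)$, $\Psi$ is increasing and concave, and it vanishes at $0$. Monotonicity makes (8) uniform for $\kappa$ in compact subsets of $(0,1)$. Monotonicity and the quadratic bound cover $\kappa$ near or above $1$. Concavity and the bound $\frac c2\log\frac1\nu$ cover $\kappa$ near $0$.

It follows that $\Psi(c)=\Theta(c\min\{c,\log(1/\nu)\})$, which gives the order of $c^*$. Each value in (1) gives $\Psi\sim\log R$, so (1) follows from (i).

(iii) By (i), $1-\rho^2\|K_c\|\ge\zeta=N^{-o(1)}$. This gives the matrix inequality. Let $g(\lambda)=-\log(1-\rho^2\lambda)-\rho^2\lambda$. In the relevant range $g'(\lambda)\le2\lambda/\zeta$, so Cauchy–Schwarz gives $\operatorname{tr}g(\mathbf A)-\operatorname{tr}g(K_c)=o(1)$. ∎

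## Appendix D. Arbitrary Frequency Sets

*Proof of Lemma 7.* Take $E$ from Lemma 12 with $\delta<\varepsilon$, and let $\lambda_k'$ be the eigenvalues of $\mathbf T_M(1_E)$. Then $1-\lambda_k\ge(1-\xi)(1-\lambda'_k)$ with $\xi=O(R^{-1/2})$. Lemma 11 gives $1-\lambda'_k\ge e^{-\pi c^*}$. This proves the first claim.

Take $g$ as in the last proof. The eigenvalues $\lambda_k<\sqrt\xi$ contribute at most $c\sqrt\xi$ to $\operatorname{tr}g(\mathbf A)$. There are at most $c/\sqrt\xi$ others, and each has $g(\lambda_k)\le g(\lambda'_k)+2\xi/\zeta$. Also $\operatorname{tr}\mathbf A\le Mm(E)$. Lemmas 10 and 13 therefore give
$$\Psi_{\mathbf A}\le\Psi_{\mathbf T_M(1_E)}+o(1)\le\Psi_{\mathbf T_M(1_\Gamma)}+o(1)\le(1+\delta)(1-\varepsilon)\log R+o(1).$$
Since $\delta$ is arbitrary, the second claim follows. ∎

*Proof of Lemma 8.* Take $E$ from Lemma 12. Put $r=\log^3N/M$ and $\ell=\log^4N/M$. Cut the circle at the points $\pm(u+j\ell)$ with $0<u+j\ell<\pi$, where $u$ is uniform in $(0,\ell)$.

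Let $E_J$ be the part of $E$ within distance $r$ of the arc $J$, and let $m_J=m(E_J)$. The expected number of cuts within distance $r$ of any given point is $O(r/\ell)$. So we may fix $u$, with no cut at any $\omega_k$, such that $\sum_Jm_J\le(1+\delta)m(E)$.

For $\omega\in J$, define
$$\phi(w)=\Big(\frac1q\sum_{j<q}(we^{-i\omega})^j\Big)^{l},\qquad l=\lceil\log^2N\rceil,\quad q=\lfloor\delta M/l\rfloor.$$
Then $\phi(e^{i\omega})=1$ and $|\phi|\le1$ on the circle. At distance more than $r$ from $\omega$, $|\phi|\le2^{-l}$. For $\deg p<M$, Lemmas 11 and 12 give
$$\int_{E_J^c}|p\phi|^2\le\int_{E^c}|p|^2+4^{-l}\int|p|^2\le(1+o(1))\,p^*(\mathbf I-\mathbf A)p.$$
Apply Lemma 11 to $p\phi$ and $E_J$. For $k\in\mathcal S$ with $\omega_k\in J$, we obtain
$$N\|f_k\|^2=\sup_p\frac{|p(e^{i\omega_k})|^2}{p^*(\mathbf I-\mathbf A)p}\le\frac{e^{\pi(1+\delta)Mm_J}-1}{m_J}.$$
There are at most $Nm_J$ such $k$, since their cells lie in $E_J$. Hence $\log(1+s_J)\le\pi(1+\delta)Mm_J$. Sum over $J$. ∎

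## Appendix E. The Lower Bound for Binary Strings

We prove Theorem 1(c). Both $y$ and $\hat z$ are separately independent of $\tau$, so Fano's inequality gives
$$\mathbb P[\text{success}]\log(R/2)\le I(\tau;y\mid\hat z)+\log2\le I(y;\hat z\mid\tau)+\log2.$$
Take $\lfloor R\rfloor$ consecutive disjoint windows at any offset. Let $Y_i$ be copies of them with independent noise, and let $\bar I$ be the average of $I(Y_i;\hat z)$. We show that $\bar I\le\Psi_{\mathbf A}+o(1)$. Averaging over the offset and applying Lemma 7 then finishes the proof.

Let $T$ be any set of these windows, and let $Y_T=(Y_i)_{i\in T}$. Put $\sigma=M^{-1/13}$ and $z'=z+\sigma g$, with $g$ standard normal.

**Step 1: replacing rounding by noise.** Rounding $z'_i$ with the same $\vartheta_i$ gives $\hat z_i$, except with probability at most $\sigma/\Delta\le M^{-2/195}$. Each $\hat z_i$ takes $N^{O(1)}$ values. By Fano's inequality, $H(\hat z\mid z',\vartheta)=o(RM^{-1/100})$. Since the $Y_i$ are independent,
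$$\sum_{i\in T}I(Y_i;\hat z)\le I(Y_T;\hat z)\le I(Y_T;z')+o(RM^{-1/100}).\tag{9}$$

**Step 2: comparison with a Gaussian string.** Condition on $Y_T$. The $x[j]$ remain independent. Their variances $s_j$ equal $\nu$ in the chosen windows and $1$ elsewhere. Let $\bar x_j$ be the centered symbols, and let $v_j$ be the columns of $\mathbf V$, so that $\|v_j\|^2=c/M$. Put
$$Z_j=\sigma g+\sum_{l\ge j}v_l\bar x_l,\qquad\boldsymbol\Sigma_j=\operatorname{Cov}Z_j,\qquad\kappa_j=v_j^T\boldsymbol\Sigma_j^{-1}v_j,\qquad w_j=v_j^T\boldsymbol\Sigma_j^{-1}Z_j.$$
Then $\mathbb E\bar x_jw_j=s_j\kappa_j$ and $\mathbb Ew_j^2=\kappa_j$. Also, $w_j$ is sub-Gaussian with parameter $O(\|v_j\|/\sigma^2)$.

For every real $w$ we have $\log\mathbb Ee^{w\bar x_j}\le s_jw^2/2+O(|w|^3)$. The Donsker–Varadhan inequality therefore gives
$$I(x[j];Z_j)\ge\tfrac12s_j\kappa_j-O\big((c/M)^{3/2}\sigma^{-6}\big).$$
Since $\kappa_j\le c/(M\sigma^2)$, we may replace $s_j\kappa_j$, within the same error, by
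$$-\log(1-s_j\kappa_j)=\log(\det\boldsymbol\Sigma_j/\det\boldsymbol\Sigma_{j+1}).$$
The errors sum to $RM^{-1/26+o(1)}$. By the chain rule,
$$I(x;z'\mid Y_T)\ge\tfrac12\log\det(\boldsymbol\Sigma_0/\sigma^2)-o(RM^{-1/100}).$$
Subtract this from $I(x;z')\le\frac S2\log(1+\sigma^{-2})$. The result is
$$I(Y_T;z')\le\tfrac12\operatorname{tr}f(\mathbf G)+o(RM^{-1/100}).\tag{10}$$
Here $f(\lambda)=-\log(1-\gamma\lambda)$ with $\gamma=\rho^2/(1+\sigma^2)$, and $\mathbf G$ is the principal submatrix of $\mathbf P$ on the chosen windows.

**Step 3: separating the windows.** Let $\mathbf G_0$ be the block-diagonal part of $\mathbf G$. It consists of $|T|$ copies of $\mathbf A$. Take $\lambda\in[0,1]$ and an eigenvalue $\lambda_0$ of $\mathbf A$, and put $r=\gamma(\lambda-\lambda_0)/(1-\gamma\lambda_0)$. Since $1-r\ge\sigma^2/2$ and $1-\gamma\lambda_0\ge\zeta/2$,
$$f(\lambda)-f(\lambda_0)-f'(\lambda_0)(\lambda-\lambda_0)=-\log(1-r)-r\le O(\log N)\,r^2\le N^{o(1)}(\lambda-\lambda_0)^2.$$
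Sum this over pairs of eigenvectors of $\mathbf G$ and $\mathbf G_0$, weighted by their squared inner products. The linear term $\operatorname{tr}f'(\mathbf G_0)(\mathbf G-\mathbf G_0)$ vanishes, so
$$\tfrac12\operatorname{tr}f(\mathbf G)\le|T|\Psi_{\mathbf A}+N^{o(1)}\|\mathbf G-\mathbf G_0\|_F^2.\tag{11}$$

Finally, put each window in $T$ independently with probability $p=M^{-1/200}$. Then $\mathbb E\|\mathbf G-\mathbf G_0\|_F^2\le p^2\|\mathbf P\|_F^2=p^2cR$. Average (9)–(11) over $T$ and divide by $p\lfloor R\rfloor$. This gives $\bar I\le\Psi_{\mathbf A}+o(1)$. ∎

## Appendix F. The Lower Bound for Exact Positioning

We prove Theorem 2(b). The residual $(\mathbf I-\mathbf P)x$ is independent of the sketch. Therefore
$$(\mathbf I-\mathbf A)^{-1/2}y=w_\tau+g,\qquad w_t=\sum_{k\in\mathcal S}X[k]e^{i\omega_kt}f_k,$$
where $g$ is standard normal and independent of $(z,\tau)$.

Take the partition of Lemma 8. Let $\theta_J$ be the center of $J$, and put $a_J=\log(1+s_J)$, so that $a_{-J}=a_J$. Let $a=a_{J^*}$ be the largest of these numbers. Call an arc *special* if it is $\pm J^*$ or is centered at $0$ or $\pi$. Call the remaining arcs in $(0,\pi)$ *ordinary*, and put $B=\sum_{J\text{ ordinary}}a_J$.

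**Step 1: side information.** Divide the positions into classes as follows.

- Cut $[0,N)$ into intervals of length $\lceil Me^{-a/2}/\log^6N\rceil$.
- Split each interval by parity.
- If $J^*\ne-J^*$, split again according to which of $\lceil e^{a/2}\log N\rceil$ equal arcs contains $\theta_{J^*}t$.

Reveal the class of $\tau$ to the decoder. The number $n_0$ of classes is at most $R^{1+o(1)}\exp(\frac12\sum_{J\text{ special}}a_J)$. For small $\delta$, Lemma 8 and the hypothesis on $S$ give
$$\frac{n_0e^B}N\le M^{-1+o(1)}\exp\Big(\frac12\sum_Ja_J\Big)\le M^{-\varepsilon/2}.\tag{12}$$

**Step 2: one phase per arc.** Let $t_0$ be the first element of the class of $t$. Define
$$\xi_J=\sum_{k\in\mathcal S,\ \omega_k\in J}X[k]e^{i\omega_kt_0}f_k,\qquad w'_t=\sum_{J\text{ special}}\xi_J+\sum_{J\text{ ordinary}}2\operatorname{Re}\big(e^{i\theta_J(t-t_0)}\xi_J\big).$$
Passing from $w_t$ to $w'_t$ changes each phase by $O(e^{-a/2}/\log N)$. The $X[k]$ are orthonormal random variables, and $\sum_Js_J\le e^a\sum_Ja_J=O(e^a\log N)$. Hence $\mathbb E\|w_t-w'_t\|^2=O(1/\log N)$.

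We may thus replace $w_\tau$ by $w'_\tau$ at a cost $o(1)$ in total variation. The decoder knows the special terms, so we subtract them.

**Step 3: change of measure.** Let $\boldsymbol\Xi$ have the columns $\sqrt2\operatorname{Re}\xi_J$ and $\sqrt2\operatorname{Im}\xi_J$ for ordinary $J$. Put $\boldsymbol\Sigma=\mathbf I+\boldsymbol\Xi\boldsymbol\Xi^T$. The law $\mathcal N(0,\boldsymbol\Sigma)$ depends only on the sketch and the class. Let $L$ be the likelihood ratio of the observation, given $(z,\tau)$, against this law.

The ordinary $\xi_J$ are independent and circularly symmetric, and rotating their phases does not change $\boldsymbol\Sigma$. To compute the law of $L$, we may therefore write the signal as $\boldsymbol\Xi\phi$. Here $\phi$ consists of independent uniform points on circles of radius $\sqrt2$, independent of $\boldsymbol\Xi$. With $\mathbf H=\boldsymbol\Xi^T\boldsymbol\Sigma^{-1}\boldsymbol\Xi$,
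$$\log L=\tfrac12\log\det\boldsymbol\Sigma+\tfrac12\phi^T\mathbf H\phi-\tfrac12g^T(\mathbf I-\boldsymbol\Sigma^{-1})g+g^T\boldsymbol\Sigma^{-1}\boldsymbol\Xi\phi.$$

The matrices $\mathbf H$ and $\mathbf I-\boldsymbol\Sigma^{-1}$ have the same nonzero eigenvalues. These lie in $[0,1]$ and sum to at most $\log\det\boldsymbol\Sigma$. Given $\boldsymbol\Xi$, the last three terms together have mean zero and variance $O(\log\det\boldsymbol\Sigma)$.

Each ordinary arc adds to $\boldsymbol\Sigma$ a positive semidefinite matrix of rank at most two and trace $2\|\xi_J\|^2$. Consequently
$$\mathbb E(\det\boldsymbol\Sigma)^{1/2}\le\mathbb E\prod_{J\text{ ordinary}}(1+\|\xi_J\|^2)=e^B.$$
In particular $\mathbb E\log\det\boldsymbol\Sigma\le2B=O(\log N)$. By the Markov and Chebyshev inequalities, $L\le e^BM^{\varepsilon/4}$ with probability $1-o(1)$.

Under the reference law of a class, the probabilities of the decoder's possible outputs sum to one. The success probability is therefore at most $o(1)+e^BM^{\varepsilon/4}n_0/N$, which tends to zero by (12). ∎
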